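# A Short Proof of the Core Set and Linear Convergence Results for a First-Order Support Vector Classification Algorithm

Claude

*Autonomous unpublished manuscript*

Kumar and Yıldırım proved that the Frank-Wolfe algorithm with away steps finds a $(1-\epsilon)$-approximate maximum-margin hyperplane and an $\epsilon$-core set in $O(\zeta\log\zeta+\zeta/\epsilon)$ iterations, and that it converges linearly. Here $\sqrt{\zeta}$ is the largest distance between points of opposite classes divided by the maximum margin. We give a short, self-contained proof of these results for the same algorithm. The progress of an iteration follows from one application of the Cauchy-Schwarz inequality. Linear convergence follows from the Pythagorean theorem and the equivalence of norms, without perturbation theory, Hoffman's bound, linear programming duality, or the facial structure of polytopes. The proof also improves the iteration bound to $12\zeta/\epsilon$ and shows that the linear rate holds from the first iteration.

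*Key words:* Support vector classification, Frank-Wolfe algorithm, away steps, core sets, linear convergence.

*AMS Subject Classification:* 65K05, 90C20, 90C25.

---

## 1. Introduction

Separating two finite sets $\mathcal P,\mathcal Q\subset\mathbb R^n$ with the largest margin $\mu^*$ amounts to finding the distance between their convex hulls [2]. For $\epsilon\in(0,1)$, a *$(1-\epsilon)$-approximate solution* is a separating hyperplane with margin at least $(1-\epsilon)\mu^*$. An *$\epsilon$-core set* is a subset $\mathcal X\subseteq\mathcal P\cup\mathcal Q$ whose own maximum margin $\mu_{\mathcal X}$ satisfies $(1-\epsilon)\mu_{\mathcal X}\le\mu^*\le\mu_{\mathcal X}$.

Kumar and Yıldırım [11] compute both with the Frank-Wolfe algorithm [5] and Wolfe's away steps [17]. Their main result has two parts. First, the number of iterations is at most

$$
\begin{cases}
2+10\,\zeta\log\zeta, & \epsilon\in[1/2,1),\\
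6+10\,\zeta\log\zeta+32\,\zeta/\epsilon, & \epsilon\in(0,1/2),
\end{cases}\tag{1}
$$

which yields bounds on the running time and the core set size. Second, the dual gap asymptotically decreases at a linear rate, and $\rho+\vartheta\log(1/\epsilon)$ iterations suffice for data-dependent constants $\rho$ and $\vartheta$. They prove the first part by three separate line search computations and a summation over dyadic accuracies. For the second, they view each iterate as the solution of a perturbed problem, verify a second-order condition, and invoke Robinson's stability theorem [15].

For related algorithms, Clarkson [3] and Gärtner and Jaggi [7] obtain $O(\zeta/\epsilon)$ bounds by first controlling the objective gap and then the stopping criterion. Guélat and Marcotte [8] prove linear convergence with away steps under strong convexity and strict complementarity.

Later proofs of linear convergence remove strict complementarity by means of polyhedral geometry. Lacoste-Julien and Jaggi [12] use the pyramidal width, Beck and Shtern [1] combine Hoffman's bound [10] with duality, and Peña, Rodríguez, and Soheili [14] use a restricted width of the points translated by the optimum. The simplest earlier proof that we know is that of Peña and Rodríguez [13]; see also [16]. It bounds the relevant width by a distance to a face, using linear programming duality and complementary slackness. More recently, Garber [6] analyzes decomposition-invariant variants through a mass transfer lemma and quadratic growth. Gupta [9] analyzes a block method for the present problem in the same Minkowski difference that we use, and takes the key inequality from [12].

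In this paper, we replace the polyhedral geometry by linear algebra. The active points of an iterate *and the optimal point* lie in a thin slab orthogonal to the iterate. The iterate therefore has a short projection onto the span of their differences, and the squared length of this projection bounds the gap. This is Lemma 3.2, our main contribution. In addition, Lemma 3.1 treats the three line search cases in one computation, and a single integral comparison gives both iteration counts. Since this comparison bounds the stopping time directly, we need no phases and no conversion of a small objective gap into the stopping criterion.

Several ingredients are not new. The reciprocal of the squared norm is a classical measure of progress for von Neumann's algorithm [4]. For untruncated steps, an equivalent form of our Lemma 3.1 occurs inside the corresponding proof in [11]. Counting drop steps through the size of the support is standard [9, 11, 12], as is comparing a sum with an integral. Constants defined by a worst case over finitely many subsystems are familiar from Hoffman's bound.

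Section 2 formulates the problem, Section 3 recalls and analyzes the algorithm, and Section 4 concludes. Each of our Theorems 3.1–3.4 implies the theorem with the same number in [11]. All references to [11] are to the manuscript of April 2009.

**Notation:** Superscripts index points and iterates, and subscripts index components. We write $e^i$ for the $i$th unit vector, $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\log$ for the natural logarithm.

## 2. Optimization Formulation

Suppose that $\mathcal P=\{p^1,\dots,p^m\}$ and $\mathcal Q=\{q^1,\dots,q^r\}$ have disjoint convex hulls, and let $P$ and $Q$ be the matrices with these columns. The dual problem is

$$
(\mathbb D)\qquad \min\ \Psi(u,v):=\tfrac12\|Pu-Qv\|^2\quad\text{s.t.}\quad \mathbf 1^Tu=\mathbf 1^Tv=1,\quad u\ge0,\quad v\ge0 .
$$

Let $\mathcal Z:=\{p-q: p\in\mathcal P,\ q\in\mathcal Q\}$. As $(u,v)$ ranges over the feasible set, $Pu-Qv=\sum_{i,j}u_iv_j(p^i-q^j)$ ranges over $\operatorname{conv}(\mathcal Z)$. Thus $(\mathbb D)$ asks for the point $w^*\ne0$ of least norm in $\operatorname{conv}(\mathcal Z)$. We define

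$$
\Psi^*:=\tfrac12\|w^*\|^2,\qquad \delta:=\tfrac12\max_{s\in\mathcal Z}\|s\|^2,\qquad \zeta:=\delta/\Psi^*\ge1, \tag{2}
$$

so that $2\Psi^*\le\|w\|^2\le2\delta$ for all $w\in\operatorname{conv}(\mathcal Z)$.

The margin in a direction $w\neq0$ is

$$
\mu(w):=\min_{s\in\mathcal Z}\frac{w^Ts}{\|w\|}\le\frac{w^Tw^*}{\|w\|}\le\|w^*\|. \tag{3}
$$

Equality holds for $w=w^*$, because the least-norm point satisfies $(w^*)^T(s-w^*)\ge0$ on $\mathcal Z$. Hence $\mu^*=\|w^*\|$.

## 3. The Algorithm

### 3.1. Linearly Separable Case

The following is the algorithm of [11], with its step sizes written as exact line searches.

**Algorithm 1.** Let $q^{j_*}$ be a point of $\mathcal Q$ nearest to $p^1$, and let $p^{i_*}$ be a point of $\mathcal P$ nearest to $q^{j_*}$. Set $(u^0,v^0):=(e^{i_*},e^{j_*})$. For $k=0,1,\dots$:

1. Set $w^k:=Pu^k-Qv^k$ and $a^k:=w^k/\|w^k\|^2$.
2. Let $(i',j')$ minimize $(a^k)^T(p^i-q^j)$ over all pairs, and let $(i'',j'')$ maximize it over the pairs with $u^k_iv^k_j>0$. Set $z^k:=p^{i'}-q^{j'}$, $y^k:=p^{i''}-q^{j''}$, and
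$$\epsilon^k_+:=1-(a^k)^Tz^k,\qquad \epsilon^k_-:=(a^k)^Ty^k-1,\qquad \epsilon^k:=\max\{\epsilon^k_+,\epsilon^k_-\}.$$
3. If $\epsilon^k\le\epsilon$, stop. Return the hyperplane $\{x:(w^k)^Tx=\tfrac12(w^k)^T(p^{i'}+q^{j'})\}$ and the set $\mathcal X:=\{p^i:u^k_i>0\}\cup\{q^j:v^k_j>0\}$.
4. If $\epsilon^k_+>\epsilon^k_-$, set
$$(u^{k+1},v^{k+1}):=(1-\lambda^k)(u^k,v^k)+\lambda^k(e^{i'},e^{j'}),\qquad \lambda^k\in[0,1].$$
Otherwise, set
$$(u^{k+1},v^{k+1}):=(1+\lambda^k)(u^k,v^k)-\lambda^k(e^{i''},e^{j''}),\qquad \lambda^k\in[0,\lambda^k_{\max}],$$
where $\lambda^k_{\max}$ is the largest step that preserves nonnegativity. In both cases, $\lambda^k$ minimizes $\Psi(u^{k+1},v^{k+1})$ over its interval.

The first update is called an *add-iteration*. The second is a *decrease-iteration* if $\lambda^k<\lambda^k_{\max}$ and a *drop-iteration* otherwise. All iterates are feasible, and $\Psi^k:=\Psi(u^k,v^k)$ is nonincreasing.

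We record three consequences of these definitions. By (3),

$$
(1-\epsilon^k)\|w^k\|\le\mu(w^k)\le\mu^*\le\|w^k\|, \tag{4}
$$

so the returned hyperplane is a $(1-\epsilon)$-approximate solution.

Next, the *relative gap* $\eta^k:=1-\Psi^*/\Psi^k$ is nonincreasing and lies in $[0,1-1/\zeta]$. By (4),

$$
\eta^k=1-\frac{(\mu^*)^2}{\|w^k\|^2}\le2\left(1-\frac{\mu^*}{\|w^k\|}\right)\le2\epsilon^k. \tag{5}
$$

Finally, $w^k$ is a convex combination of the *active points* $\mathcal A^k:=\{p^i-q^j:u^k_iv^k_j>0\}$, and

$$
1-\epsilon^k\le(a^k)^Ts\le1+\epsilon^k\qquad\text{for all } s\in\mathcal A^k\cup\{w^*\}. \tag{6}
$$

The lower bound holds on all of $\operatorname{conv}(\mathcal Z)$ by the choice of $z^k$. The upper bound holds on $\mathcal A^k$ by the choice of $y^k$, and at $w^*$ because $(a^k)^Tw^*\le\|w^*\|/\|w^k\|\le1$.

### 3.2. Analysis of the Algorithm

We measure the progress of an iteration by the movement of $a^k$.

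**Lemma 3.1** *If iteration $k$ is an add- or decrease-iteration, then*

$$
\eta^k-\eta^{k+1}\ge(\epsilon^k)^2/\zeta. \tag{7}
$$

*Proof.* Write $w,a$ for $w^k,a^k$, and $\bar w,\bar a$ for $w^{k+1},a^{k+1}$. Let $s:=z^k$ at an add-iteration and $s:=y^k$ at a decrease-iteration. Then $|a^Ts-1|=\epsilon^k$, and $\bar w$ lies on the line through $w$ and $s$.

The line search starts with slope $-\epsilon^k\|w\|^2<0$. Hence either $\bar w=s$, or $\lambda^k$ is interior to its interval and $\bar w$ is orthogonal to this line. Either way $\bar w^T(s-\bar w)=0$, that is, $\bar a^Ts=1$.

Moreover, $\bar w$ is the least-norm point of a segment containing $w$. Thus $\bar w^Tw\ge\|\bar w\|^2$, that is, $\bar a^Ta\ge\|a\|^2$. By the Cauchy-Schwarz inequality,

$$
(\epsilon^k)^2=\big((a-\bar a)^Ts\big)^2\le2\delta\,\|a-\bar a\|^2\le2\delta\big(\|\bar a\|^2-\|a\|^2\big)=\frac{\delta}{\Psi^{k+1}}-\frac{\delta}{\Psi^k}. \tag{8}
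$$

The right-hand side equals $\zeta(\eta^k-\eta^{k+1})$. $\square$

Let $\theta(\epsilon)$ be the number of updates performed, and let $\varphi(\epsilon)$ be the number of add- and decrease-iterations among them. A priori, both may be infinite. The number of positive components of $(u^k,v^k)$ starts at two and is never smaller. It grows by at most two at an add- or decrease-iteration and falls by at least one at a drop-iteration. Therefore

$$
\theta(\epsilon)\le3\varphi(\epsilon). \tag{9}
$$

(The count in [11] uses the factor two. We use three because one add-iteration can create two components that are dropped separately.)

Dividing (7) by its right-hand side and summing over the add- and decrease-iterations gives

$$
\varphi(\epsilon)\le\zeta\sum_k\int_{\eta^{k+1}}^{\eta^k}\frac{d\tau}{(\epsilon^k)^2}, \tag{10}
$$

where the intervals of integration do not overlap and lie in $[0,1-1/\zeta]$.

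**Theorem 3.1** *For every $\epsilon\in(0,1)$, Algorithm 1 stops with a $(1-\epsilon)$-approximate solution, and*

$$
\theta(\epsilon)\le3\varphi(\epsilon)\le3\min\left\{\frac{4\zeta}{\epsilon},\ \frac{\zeta-1}{\epsilon^2}\right\}. \tag{11}
$$

*In particular, $\theta(\epsilon)$ is at most the bound in (1).*

*Proof.* In the $k$th integral of (10), we have $\epsilon^k\ge\max\{\epsilon,\tau/2\}$ by the stopping rule and (5). Hence

$$
\varphi(\epsilon)\le\zeta\int_0^{1-1/\zeta}\frac{d\tau}{\max\{\epsilon,\tau/2\}^2}.
$$

The integrand is at most $1/\epsilon^2$, and its integral over $[0,\infty)$ is $2/\epsilon+2/\epsilon$. Together with (9), this proves (11). The quality of the output follows from (4).

For $\epsilon<1/2$, the bound $12\zeta/\epsilon$ is smaller than (1). For $\epsilon\ge1/2$, we obtain $\theta(\epsilon)\le12(\zeta-1)\le2+10\zeta\log\zeta$. The last inequality holds because the difference of its two sides is smallest at $\zeta=\exp(1/5)$, where it equals $14-10\exp(1/5)>0$. $\square$

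The next two theorems are deduced as in [11].

**Theorem 3.2** *For every $\epsilon\in(0,1)$, Algorithm 1 performs $O((m+r)n\zeta/\epsilon)$ arithmetic operations.*

*Proof.* The searches in Step 2 separate into searches over $i$ and over $j$. Thus the initialization and each iteration cost $O((m+r)n)$ operations, and (11) applies. $\square$

**Theorem 3.3** *For every $\epsilon\in(0,1)$, the returned set $\mathcal X$ is an $\epsilon$-core set, and $|\mathcal X|\le2+8\zeta/\epsilon$.*

*Proof.* The last iterate is supported on $\mathcal X$, so $\mu^*\le\mu_{\mathcal X}\le\|w^k\|$. By (4), $(1-\epsilon)\mu_{\mathcal X}\le\mu^*$. The count preceding (9) gives $|\mathcal X|\le2+2\varphi(\epsilon)$, and $\varphi(\epsilon)\le4\zeta/\epsilon$ by (11). $\square$

### 3.3. Linear Convergence

It remains to replace (5) by a bound that is quadratic in $\epsilon^k$.

**Lemma 3.2** *There is a constant $\omega\ge1$, depending only on $\mathcal P$ and $\mathcal Q$, such that $\eta^k\le\omega(\epsilon^k)^2$ for every $k$.*

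*Proof.* For nonempty $\mathcal A\subseteq\mathcal Z$, let $\mathcal L(\mathcal A):=\operatorname{span}\{s-w^*:s\in\mathcal A\}$. The function $x\mapsto\max_{s\in\mathcal A}|x^T(s-w^*)|$ is a norm on $\mathcal L(\mathcal A)$, since only the zero vector of this space is orthogonal to all of its generators. Norms on a finite-dimensional space are equivalent, and $\mathcal Z$ has finitely many subsets. Hence there is a single constant $\nu$ such that

$$
\|x\|\le\nu\max_{s\in\mathcal A}|x^T(s-w^*)|\qquad\text{for all such }\mathcal A\text{ and all }x\in\mathcal L(\mathcal A). \tag{12}
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal L(\mathcal A^k)$. For $s\in\mathcal A^k$, (6) gives

$$
|(\Pi a^k)^T(s-w^*)|=|(a^k)^T(s-w^*)|\le2\epsilon^k,
$$

so $\|\Pi a^k\|\le2\nu\epsilon^k$ by (12).

Since $w^k\in\operatorname{conv}(\mathcal A^k)$, the difference $w^k-w^*$ lies in $\mathcal L(\mathcal A^k)$. Thus $w^k$ and $w^*$ have the same component orthogonal to this space. By the Pythagorean theorem,

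$$
\eta^k=\frac{\|w^k\|^2-\|w^*\|^2}{\|w^k\|^2}=\frac{\|\Pi w^k\|^2-\|\Pi w^*\|^2}{\|w^k\|^2}\le\|w^k\|^2\,\|\Pi a^k\|^2\le8\delta\nu^2(\epsilon^k)^2 .
$$

Take $\omega:=\max\{1,8\delta\nu^2\}$. $\square$

**Theorem 3.4** *The iterates of Algorithm 1 are dual feasible, and $\Psi^k-\Psi^*$ is nonincreasing. At every add- or decrease-iteration,*

$$
\Psi^{k+1}-\Psi^*\le\left(1-\frac1{\omega\zeta}\right)(\Psi^k-\Psi^*). \tag{13}
$$

*For every $\epsilon\in(0,1)$, the algorithm stops with a $(1-\epsilon)$-approximate solution after at most $3\omega\zeta+6\omega\zeta\log(1/\epsilon)$ iterations.*

*Proof.* Feasibility and monotonicity were noted in Section 3.1. Lemmas 3.1 and 3.2 give $\eta^{k+1}\le(1-1/(\omega\zeta))\eta^k$. Multiplying this by $\Psi^{k+1}\le\Psi^k$ yields (13).

In the $k$th integral of (10), we have $(\epsilon^k)^2\ge\max\{\epsilon^2,\tau/\omega\}$ by the stopping rule and Lemma 3.2. Since $\omega\ge1$,

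$$
\varphi(\epsilon)\le\zeta\int_0^{\omega}\frac{d\tau}{\max\{\epsilon^2,\tau/\omega\}}=\omega\zeta\big(1+2\log(1/\epsilon)\big).
$$

The iteration bound follows from (9). $\square$

**Remark.** In [11], the asymptotic contraction factor is written as

$$
1-\frac{(\Psi^*)^2}{16\ell(m+r)\delta^2(\delta+\Psi^*/4)}. \tag{14}
$$

Here $\ell$ is an unspecified constant such that, for small $\epsilon^k$, the iterate $(u^k,v^k)$ is within distance $4\ell\sqrt{m+r}\,\delta\epsilon^k$ of an optimal solution $(u^*,v^*)$. As $\ell$ may be enlarged, (13) already gives a factor of this form.

In fact, (14) can be recovered for *every* such $\ell$. By convexity,

$$
\Psi^k-\Psi^*\le(w^k)^T(w^k-w^*)=\sum_i(u^k_i-u^*_i)\,(w^k)^T(p^i-p^{i'})+\sum_j(v^k_j-v^*_j)\,(w^k)^T(q^{j'}-q^j).
$$

All inner products in the two sums are nonnegative. Those with a positive coefficient belong to positive components of $(u^k,v^k)$, so they are at most $(w^k)^T(y^k-z^k)\le4\delta\epsilon^k$. Hence $\Psi^k-\Psi^*\le16\ell(m+r)\delta^2(\epsilon^k)^2$ by the Cauchy-Schwarz inequality. Since (8) gives $\Psi^k-\Psi^{k+1}\ge(\epsilon^k\Psi^*)^2/\delta$, the gap contracts at least by the factor (14).

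### 3.4. Nonlinearly Separable and Inseparable Cases

Suppose that a feature map $\Phi$ makes the two sets linearly separable in an inner product space. The $m+r$ images span a subspace that is isometric to a Euclidean space, and Algorithm 1 never leaves this subspace. Theorems 3.1, 3.3, and 3.4 therefore hold with $\zeta$ and $\omega$ measured there. This includes infinite-dimensional feature spaces, for which [11] does not claim linear convergence.

As in [11], one stores $\langle w^k,\Phi(x)\rangle$ for every data point $x$. Since $w^{k+1}$ is a linear combination of $w^k$ and two images, an update takes $O(m+r)$ kernel evaluations.

For inseparable data, penalizing the squared violations with weight $\chi/2$ is equivalent to giving each image its own additional coordinate of magnitude $1/\sqrt\chi$ [11, Section 2.3]. The resulting instance is separable, so the same conclusions apply.

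## 4. Concluding Remarks

The analysis consists of the progress bound $\eta^k-\eta^{k+1}\ge(\epsilon^k)^2/\zeta$, the gap bounds $\eta^k\le\min\{2\epsilon^k,\omega(\epsilon^k)^2\}$, and a count of positive components. Like the constant $\ell$ in [11], our constant $\omega$ depends on the data. It is large when some of the vectors $s-w^*$ are independent but nearly dependent, and we do not claim that (13) improves the geometric rates in [12, 13, 16].

The proof of Lemma 3.2 needs only that the active points and the optimum lie in a thin slab orthogonal to the gradient. It would be interesting to know whether it gives an equally short analysis for linear penalties on the violations, where the dual variables also have upper bounds.
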